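\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator*{\kmax}{k-max}
\DeclareMathOperator*{\mmax}{m-max}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Trimmed averages of order statistics]{Estimating trimmed averages of order statistics of bivariate functions under limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lechner, Passenbrunner and Prochno estimated the expected sum of the $\ell$ largest values of a bivariate function along a random map with given marginals and bounded pair correlations. Under hypotheses of higher order, we extend their theorem to sums running from the $m$-th to the $\ell$-th largest value, and thus to single order statistics. If the values of the map are $r$-wise independent with $r>m$, the expected sum lies between $c(1-m/r)^2$ and $C$ times its value under full independence, where $c,C>0$ are absolute constants. The factor $(1-m/r)^2$ has optimal order for all $m$, $\ell$ and $r$. For $r=m$ we prove a version that assumes a bound on the correlations of order $m+1$. Its case $m=1$ is the original theorem, up to absolute constants.
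\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

Kwapie\'n and Sch\"utt \cite{KS} determined, up to a constant factor, the expected maximum of a matrix along a random permutation. Gordon, Litvak, Sch\"utt and Werner \cite{GLSW1} used such estimates to express sums of the largest order statistics of weighted iid sequences by Orlicz norms. General symmetric norms of independent sequences were then treated by Montgomery-Smith \cite{MS} and Junge \cite{J}.

Lechner, Passenbrunner and Prochno \cite{LPP1,LPP2} showed that sums of the largest order statistics need very little independence. Let $g$ be a random map from $I=\{1,\dots,n\}$ to a probability space $(\Omega,\mu)$. Suppose that each $g(i)$ has law $\mu$ and that the law of $(g(i),g(j))$, $i\neq j$, is at most $C_G\,\mu\otimes\mu$. The main theorem of \cite{LPP2} states that every measurable $a:I\times\Omega\to\R$ satisfies
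\begin{equation}\label{eq:LPP}
\frac{1}{48(1+2C_G)^2}\int_0^\ell a^*(t)\dif t\le \E\sum_{k=1}^\ell\kmax_{1\le i\le n}|a(i,g(i))|\le 6(1+2C_G)\int_0^\ell a^*(t)\dif t .
\end{equation}
Here $\kmax$ is the $k$-th largest value and $a^*$ is the decreasing rearrangement of $a$. Lata{\l}a and Strzelecka \cite[Theorem 2]{LS} proved an estimate of the same kind, assuming the pair condition only for level sets.

The sum in \eqref{eq:LPP} has to start at $k=1$. Two-sided estimates for its individual terms are known for weighted iid sequences under regularity assumptions \cite{GLSW2} and for classes of log-concave vectors \cite{LS}. We let the sum start at an arbitrary index $m$, assume nothing about $a$, and determine how much independence is required.

For $m\ge2$ the answer cannot be given in terms of $a^*$ alone. Indeed, the indicators of $\{1\}\times\Omega$ and of $I\times A$ with $\mu(A)=1/n$ have the same rearrangement, but only for the first does the second largest value always vanish. We therefore use the quantity
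\[
T_{m,\ell}(a)=\int_{\Omega^n}\sum_{k=m}^\ell\kmax_{1\le i\le n}|a(i,\omega_i)|\dif\mu^{\otimes n}(\omega),
\]
which depends only on the distributions of the functions $|a(i,\cdot)|$. As we recall in Subsection~\ref{sec:conclusion},
\begin{equation}\label{eq:T1}
(1-e^{-1})\int_0^\ell a^*(t)\dif t\le T_{1,\ell}(a)\le\int_0^\ell a^*(t)\dif t .
\end{equation}
For real $y\ge0$ we write $\binom{m+y}{m}=\prod_{i=1}^m(1+y/i)$.

\begin{thm}\label{thm:main}
There are absolute constants $c,C,C_0>0$ with the following property. Let $1\le m\le\ell\le n$ and $r\ge m$ be integers, let $C_G\ge1$, and let $\Pro$ be a probability measure on a collection $G$ of maps from $I$ to $(\Omega,\mu)$. Assume that, for distinct indices $i_1,i_2,\ldots\in I$ and measurable sets $A_1,A_2,\ldots\subset\Omega$,
\begin{enumerate}[(i)]
\item $\Pro(g(i_1)\in A_1,\dots,g(i_j)\in A_j)=\mu(A_1)\cdots\mu(A_j)$ whenever $j\le r$,
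\item $\Pro(g(i_1)\in A_1,\dots,g(i_{m+1})\in A_{m+1})\le C_G\,\mu(A_1)\cdots\mu(A_{m+1})$.
\end{enumerate}
Then every measurable $a:I\times\Omega\to\R$ satisfies
\begin{equation}\label{eq:main}
c\,\gamma\, T_{m,\ell}(a)\le\int_G\sum_{k=m}^\ell\kmax_{1\le i\le n}|a(i,g(i))|\dif\Pro(g)\le C\,T_{m,\ell}(a),
\end{equation}
where
\begin{equation}\label{eq:gamma}
\gamma=\Big(1-\frac mr\Big)^2\quad\text{if }r>m,\qquad\qquad
\gamma=\binom{m+C_0C_G}{m}^{-1}\quad\text{if }r=m.
\end{equation}
\end{thm}

If $r>m$, then (ii) follows from (i). If $r=m=1$, the hypotheses are exactly those of \eqref{eq:LPP}. By \eqref{eq:T1} we then recover \eqref{eq:LPP}, with a lower constant of order $C_G^{-1}$ and an absolute upper constant. That case is elementary, and the work lies in obtaining uniformity in $m$. For a single order statistic we can compare the whole distribution.

\begin{thm}\label{thm:tail}
Under the hypotheses of Theorem~\ref{thm:main}, let $t\geq 0$ and put $F(t)=\mu^{\otimes n}(\mmax_i|a(i,\omega_i)|>t)$. Then
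\[
c\,\gamma\,F(t)\le\Pro\Big(\mmax_{1\le i\le n}|a(i,g(i))|>t\Big)\le C\,F(t).
\]
\end{thm}

The first value of $\gamma$ in \eqref{eq:gamma} has optimal order. The second is optimal for $\ell=m$, apart from the value of $C_0$.

\begin{thm}\label{thm:sharp}
Let $\Omega=\{0,1\}$ and $a(i,\omega)=\omega$, and denote the integral in \eqref{eq:main} by $J$.
\begin{enumerate}[(a)]
\item For all $1\le m\le\ell$ and $r>m$ there are $n\ge\ell$, $\mu$ and $\Pro$ satisfying {\rm(i)} such that $T_{m,\ell}(a)>0$ and
\[
J\le C(1-m/r)^2\,T_{m,\ell}(a),
\]
where $C$ is an absolute constant.
\item For all $r=\ell=m\ge1$ and $C_G\ge1$ there are $n>m$, $\mu$ and $\Pro$ satisfying {\rm(i)} and {\rm(ii)} such that $T_{m,m}(a)>0$ and
\[
J\le2\binom{m+\lfloor C_G/3\rfloor}{m}^{-1}T_{m,m}(a).
\]
\end{enumerate}
\end{thm}

Thus $m$-wise independence gives the upper estimate for the $m$-th order statistic, but no lower estimate. One more degree of independence gives the lower estimate with a worst-case loss of exact order $m^2$. The loss stays bounded if and only if $r/m$ stays bounded away from $1$.

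Level by level, these results concern the probability that at least $m$ out of $n$ events occur. The closest earlier work on that problem is as follows. For $m=1$, pairwise independence gives a comparison with the independent case up to a constant, see Caragiannis, Gravin, Lu and Wang \cite{CGLW}. Gravin and Wang \cite{GW} observed that this fails for $m=2$, and they used $3$-wise independence to control the occurrence of two events. Schmidt, Siegel and Srinivasan \cite{SSS} obtained relative approximations by truncating the inclusion-exclusion formula. This requires $r-m$ to be large compared with the expected number of events, and we use the same method in one case of our proof. Benjamini, Gurel-Gurevich and Peled \cite{BGP} and Peled, Yadin and Yehudayoff \cite{PYY} applied the classical moment problem to identically distributed bits, obtaining additive bounds for majority and bounds for the probability that all bits equal one. We also work with the moment problem, but we need relative bounds for arbitrary marginals, down to $r=m$.

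The exponent $2$ arises as follows. In the critical range, a distribution on the integers that shares $r>m$ moments with a Poisson law can avoid the two points $m$ and $m+1$. It cannot avoid $m+2$ as well. The latter fact is a borderline statement about the sign of the Charlier kernel.

Section~\ref{sec:prel} collects facts on sums of Bernoulli variables and on Charlier polynomials. Theorems~\ref{thm:main} and~\ref{thm:tail} are proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:sharp} in Section~\ref{sec:sharp}. Section~\ref{sec:appl} gives an application to weighted averages over small sets of maps.

\section{Notation and preliminaries}\label{sec:prel}

The letters $c,C$ denote positive absolute constants that may change from line to line, and constants in $O(\cdot)$ are absolute. We put $\N_0=\{0,1,\dots\}$, $f^+=\max\{f,0\}$ and $(x)_j=x(x-1)\cdots(x-j+1)$. Signed measures on $\N_0$ are identified with their weights. We write $\nu\sim_r\nu'$ if $\nu$ and $\nu'$ give the same integral to every polynomial of degree at most $r$. For random variables, $X\sim_rY$ refers to their laws.

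A \emph{Bernoulli sum} is a sum $Y$ of $n$ independent $\{0,1\}$-valued variables. Their means $p_1,\dots,p_n$ are its parameters. If all $p_i\in(0,1)$, we set
\[
w(x)=\Pro(Y=x),\qquad\theta_x=\frac{w(x+1)}{w(x)},\qquad\lambda_x=(x+1)\theta_x,
\]
with $\theta_x=\lambda_x=0$ for $x\ge n$. We use three classical facts.

\begin{thm}\label{thm:classical}
Let $Y$ be a Bernoulli sum with parameters in $(0,1)$.
\begin{enumerate}[(a)]
\item {\rm(Newton's inequalities)} The sequence $(\lambda_x)$ is non-increasing.
\item {\rm(Darroch \cite{D})} Every mode $x$ of $Y$ satisfies $|x-\E Y|<1$.
\item {\rm(Jogdeo and Samuels \cite{JS})} If $\E Y$ is an integer, then $\Pro(Y\ge\E Y)\ge1/2$.
\end{enumerate}
\end{thm}

For an $\N_0$-valued variable $X$ and $0<\eta\le1$, the \emph{thinning} $X_\eta$ has conditional law $\Bin(X,\eta)$ given $X$. Thinning a Bernoulli sum multiplies its parameters by $\eta$. Since $\E(X_\eta)_j=\eta^j\E(X)_j$, thinning preserves the relation $\sim_r$. The derivative of $\Pro(\Bin(x,\eta)\ge j)$ in $\eta$ is $\frac j\eta\Pro(\Bin(x,\eta)=j)$, so that
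\begin{equation}\label{eq:thin}
\Pro(X\ge j)=j\int_0^1\Pro(X_\eta=j)\frac{\dif\eta}{\eta},\qquad j\ge1.
\end{equation}
Thinning also reduces trimmed sums to their first term. For $1\le m\le \ell$ put
\[
L=\ell-m+1,\qquad\varphi(x)=\sum_{k=m}^\ell\mathbf 1_{\{x\ge k\}}=\min\{(x-m+1)^+,L\}.
\]

\begin{lemma}\label{lem:mixture}
There is a finite positive measure $\varrho$ on $(0,1]$, depending only on $m$ and $\ell$, such that
\[
\frac{\varphi(x)}{128}\le\int\Pro(\Bin(x,\eta)\ge m)\dif\varrho(\eta)\le\varphi(x),\qquad x\in\N_0 .
\]
\end{lemma}

\begin{proof}
For $m=1$, put mass $L$ at the point $1/L$. The integral is $L(1-(1-1/L)^x)$, which lies between $(1-e^{-1})\varphi(x)$ and $\varphi(x)$.

For $m\ge2$, let $\varrho$ be the image of Lebesgue measure on $[0,L]$ under the map $y\mapsto(m-1)/(m-1+y)$. We may assume $b=x-m+1\ge1$. The $m$-th smallest of $x$ independent uniform variables has the law of $\Gamma_m/(\Gamma_m+\Gamma_b')$, where $\Gamma_m,\Gamma'_b$ are independent standard gamma variables with shapes $m$ and $b$. Hence the integral equals $\E\min\{Z,L\}$ with $Z=(m-1)\Gamma'_b/\Gamma_m$. As $\E Z=b$, the upper bound follows. The Paley--Zygmund and Markov inequalities give $\Pro(\Gamma'_b\ge b/2)\ge1/8$ and $\Pro(\Gamma_m\le2m)\ge1/2$. Therefore $\Pro(Z\ge b/8)\ge1/16$, which gives the lower bound.
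\end{proof}

Let $\sigma_\lambda(x)=e^{-\lambda}\lambda^x/x!$ be the Poisson weights. The monic Charlier polynomials $P_j$ form an orthogonal basis of $L_2(\sigma_\lambda)$ with $\|P_j\|^2=j!\lambda^j$. They satisfy (see \cite[Chapter VI]{Ch})
\begin{align}
P_{j+1}(x+1)-P_{j+1}(x)&=(j+1)P_j(x),\label{eq:diff}\\
\lambda P_j(x+1)&=(x+\lambda-j)P_j(x)-xP_j(x-1).\label{eq:rec}
\end{align}
Suppressing the dependence on $\lambda$, we define
\[
K_N(x,y)=\sum_{j=0}^N\frac{P_j(x)P_j(y)}{j!\lambda^j},\qquad\K_N(x,y)=K_N(x,y)\sqrt{\sigma_\lambda(x)\sigma_\lambda(y)} .
\]
Then $K_N$ is the reproducing kernel of the polynomials of degree at most $N$ in $L_2(\sigma_\lambda)$, and $\K_N$ is the matrix of an orthogonal projection on $\ell_2(\N_0)$. In particular $|\K_N|\le1$.

The next lemma is a consequence of the known convergence of $\K_N$ to the discrete sine kernel. We include the short spectral argument, which is due to Borodin and Olshanski \cite{BO}.

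\begin{lemma}\label{lem:sine}
There is an absolute constant $\Lambda_0\ge3$ such that the following holds for $\lambda\ge\Lambda_0$.
\begin{enumerate}[(a)]
\item If $\lambda\le m+1$ and $N=\lfloor\min\{\lambda,m/2\}\rfloor$, then
\[
\K_N(2N,2N)\ge1/5\qquad\text{and}\qquad\K_N(2N-1,2N+4)\le-1/40 .
\]
\item If $N=\lfloor\lambda\rfloor$, then $\K_N(x,x+1)\ge1/5$ for all integers $x\in[\lambda,2\lambda]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a sequence along which $\lambda\to\infty$, $N/\lambda\to\rho\le1$ and $x/\lambda\to\xi>0$, where $(\xi+1-\rho)/(2\sqrt\xi)=\cos\phi$ with $0<\phi<\pi$. Let $D$ be the self-adjoint operator on $\ell_2(\N_0)$ with eigenvectors $P_j\sqrt{\sigma_\lambda}$ and eigenvalues $j$. By \eqref{eq:rec}, it acts on finitely supported vectors by
\[
Df(y)=(y+\lambda)f(y)-\sqrt{\lambda(y+1)}f(y+1)-\sqrt{\lambda y}f(y-1).
\]
The spectral projection of $(D-N-\frac12)/\lambda$ for the interval $(-2,0)$ is $\K_N$. Move the origin to $x$ and extend this operator by zero to $\ell_2(\Z)$. On finitely supported vectors it converges to the bounded convolution operator with symbol $\xi+1-\rho-2\sqrt\xi\cos t$, which has no eigenvalues. This implies strong resolvent convergence, and hence strong convergence of the spectral projections \cite[Theorems VIII.24 and VIII.25]{RS}. The symbol lies in $(-2,0)$ exactly for $|t|<\phi$. Consequently,
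\[
\K_N(x,x)\to\frac\phi\pi,\qquad\K_N(x,x+d)\to\frac{\sin d\phi}{\pi d}\quad(d\ge1).
\]
It suffices to check strict inequalities for all such limits. In (a) we have $\rho\in[\frac12,1]$ and $\xi=2\rho$, so $\cos\phi\in[2^{-1/2},\frac34]$ and $0.72\le\phi\le\pi/4$. Then $\phi/\pi>1/5$ and $\sin(5\phi)/(5\pi)<-1/40$. In (b) we have $\rho=1$ and $\xi\in[1,2]$, so $\phi\in[\pi/4,\pi/3]$ and $\sin(\phi)/\pi>1/5$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

We first study measures that share moments with a Poisson law. We then transfer the resulting local estimates to Bernoulli sums, and finally integrate them over all thinnings.

\subsection{Preparatory results on Poisson weights}

A positive measure has mass between any two zeros of its kernel polynomials. We need a quantitative form of this classical fact, in which the measure may be negative on a finite window.

\begin{lemma}\label{lem:gap}
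Let $0\le\alpha<\beta$ be integers and $W=\{\alpha+1,\dots,\beta-1\}$. Let $f:\N_0\to\R$ be bounded and non-negative outside $W$, with $f\sigma_\lambda\sim_{2N}\sigma_\lambda$. Then
\[
\sum_{x\in W}f^+(x)\ge-\tfrac12\K_N(\alpha,\beta).
\]
\end{lemma}

\begin{proof}
Call the left-hand side $\delta$. We may assume $\delta<1/2$. The measure $\nu=(f-f^+\mathbf 1_W)\sigma_\lambda$ is non-positive on $W$ and non-negative elsewhere. Let $H$ be the space of real polynomials of degree at most $N$, with the norm of $L_2(\sigma_\lambda)$. Since $p(x)^2\sigma_\lambda(x)\le\|p\|^2$, we have
\[
(1-\delta)\|p\|^2\le\int p^2\dif\nu\le\|p\|^2,\qquad p\in H .
\]
Thus $\int pq\dif\nu=\langle Bp,q\rangle$ for a self-adjoint operator $B$ on $H$ with $1-\delta\le B\le1$. Now fix $q=B^{-1}K_N(\cdot,\alpha)$. Then $\int pq\dif\nu=p(\alpha)$ for all $p\in H$. In particular $q(\alpha)>0$. Moreover,
\[
|q(\beta)-K_N(\alpha,\beta)|=|\langle(B^{-1}-1)K_N(\cdot,\alpha),K_N(\cdot,\beta)\rangle|\le\frac{2\delta}{\sqrt{\sigma_\lambda(\alpha)\sigma_\lambda(\beta)}} .
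\]
So it is enough to prove $q(\beta)\ge0$.

If $q(\beta)<0$, then $q(x)=(x-\zeta)p(x)$ with $\alpha<\zeta<\beta$. The polynomial $(x-\alpha)p$ belongs to $H$ and vanishes at $\alpha$, whence $\int(x-\alpha)(\zeta-x)p^2\dif\nu=0$. Using the identity $(\zeta-\alpha)(\beta-x)=(\beta-\alpha)(\zeta-x)+(\beta-\zeta)(x-\alpha)$, we obtain
\[
(\zeta-\alpha)\int(x-\alpha)(\beta-x)p^2\dif\nu=(\beta-\zeta)\int(x-\alpha)^2p^2\dif\nu>0 .
\]
This is impossible, because $(x-\alpha)(\beta-x)\nu(x)\le0$ for all $x\in\N_0$.
\end{proof}

For a window of three points we need $\K_N$ at distance $4$. With $\phi=\pi/4$, the sine kernel vanishes at this distance, so the sign must be found by an exact computation.

\begin{lemma}\label{lem:four}
There are absolute constants $\varepsilon,c>0$ such that the following holds. Let $\lambda\ge1/10$ and $N=\max\{1,\lfloor\lambda\rfloor\}$. Let $s$ be an integer with $1\le s\le\max\{1,\varepsilon\lambda\}$, and put $z=2N+1-s$. Then
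\[
\K_N(z-2,z+2)\le-c\,s/\lambda .
\]
\end{lemma}

\begin{proof}
Put $y_x=P_{N+1}(x)$ and $\kappa=\lambda^N(N+1)!$. The Christoffel--Darboux formula and \eqref{eq:diff} give
\begin{equation}\label{eq:CD}
K_N(x,x')=\frac{y_{x+1}y_{x'}-y_xy_{x'+1}}{\kappa\,(x'-x)} .
\end{equation}
Let $u=y_z$, $v=y_{z+1}$ and
\[
\tau=\lambda-N,\qquad t=z+\tau-1,\qquad E=2\lambda z-t^2=(s+1)z-(1-\tau)^2 .
\]
Equation \eqref{eq:rec} reads $\lambda y_{z+i+1}=(t+i)y_{z+i}-(z+i)y_{z+i-1}$. It shows that $(u,v)\ne(0,0)$, since $P_{N+1}$ has only finitely many zeros. It also yields
\begin{align*}
z\,y_{z-1}&=tu-\lambda v,\\
z(z-1)y_{z-2}&=\big(t(t-1)-\lambda z\big)u-\lambda(t-1)v,\\
\lambda y_{z+2}&=(t+1)v-(z+1)u,\\
\lambda^2y_{z+3}&=\big((t+1)(t+2)-\lambda(z+2)\big)v-(t+2)(z+1)u .
\end{align*}
Substituting into \eqref{eq:CD}, we find
\begin{equation}\label{eq:Q}
-K_N(z-2,z+2)=\frac{Q}{4\kappa\lambda^2z(z-1)},\qquad Q=q_1u^2+q_2uv+q_3v^2,
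\end{equation}
where
\begin{align*}
q_1&=(z+1)\big(E(t+1)+2t-\lambda t\big),\\
q_2&=t^3-3t^2-2t-E(t^2+t+2-\lambda)+\lambda(t^2+4t-2+\lambda),\\
q_3&=\lambda\big(Et-2t^2+t+2+\lambda(t-3)\big).
\end{align*}

First, suppose $1\le s\le\varepsilon\lambda$, with $\varepsilon$ small. Both $t$ and $z$ equal $2\lambda+O(s)$, and $E=2(s+1)\lambda+O(s^2)$. Hence
\[
\lambda^{-3}Q=(4s-2)\big(u^2+(u-v)^2\big)+8u^2+O(s^2/\lambda)(u^2+v^2).
\]
Fix $\varepsilon\le1/\Lambda_0$ so small that this gives $Q\ge cs\lambda^3(u^2+v^2)$ and that $z\in[\lambda,2\lambda]$. By \eqref{eq:CD}, we have $\kappa K_N(z,z+1)=v^2-uy_{z+2}\le C(u^2+v^2)$. Therefore
\[
-K_N(z-2,z+2)\ge c\,\frac s\lambda\,K_N(z,z+1).
\]
The weights $\sigma_\lambda(z+i)$, $|i|\le2$, agree up to absolute factors, so Lemma~\ref{lem:sine}(b) settles this case.

Second, suppose $s=1$ and $1/10\le\lambda\le1/\varepsilon$. By continuity and compactness, it suffices to show that $K_N(2N-2,2N+2)<0$ for $N=1$, $\lambda\in[1/10,2]$, and for $N\ge2$, $\lambda\in[N,N+1]$. For $N=1$ we have $K_1(0,4)=\lambda-3<0$. For $N\ge2$ we have
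\[
0\le\tau\le1,\qquad t\ge3,\qquad z\ge t,\qquad\lambda=\tfrac12(t+1+\tau),\qquad E=2t+1-\tau^2 .
\]
It follows that $q_1\ge\frac32t(t+1)(t+2)$ and $q_3\ge\frac14t^2(t+1)$. Furthermore,
\[
-q_2=\frac{t^3}2+\Big(\frac94-\frac\tau2-\tau^2\Big)t^2+\Big(4-\frac{7\tau+\tau^2}2\Big)t+\frac{9-7\tau^2+2\tau^3}4,
\]
so that $|q_2|\le\frac12(t+1)(t^2+4t+5)$. For $t\ge3$,
\[
6t^3(t+2)-(t^2+4t+5)^2=5t^4+4t^3-26t^2-40t-25>0 .
\]
Thus $q_2^2<4q_1q_3$ and $Q>0$, and \eqref{eq:Q} completes the proof.
\end{proof}

\begin{proposition}\label{prop:poisson}
Let $m\ge1$ and $s\ge0$ be integers and $0<\lambda\le m+1$. Let $f:\N_0\to\R$ be bounded, with $f\sigma_\lambda\sim_{m+s}\sigma_\lambda$.
\begin{enumerate}[(a)]
\item If $f\ge0$, then $f(m)\le C$.
\item If $\lambda\ge\Lambda_0$ and $f\ge0$ outside $[m,m+3]$, then $\sum_{i=0}^3f^+(m+i)\ge1/80$.
\item If $s\ge1$, $s/10\le\lambda\le m/4$ and $f\ge0$ outside $[m,m+2]$, then $\sum_{i=0}^2f^+(m+i)\ge cs/\lambda$.
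\end{enumerate}
\end{proposition}

\begin{proof}
Since $(x)_b\,\sigma_\lambda(x)=\lambda^b\sigma_\lambda(x-b)$, we may shift $f$:
\begin{equation}\label{eq:shift}
f(\cdot+b)\,\sigma_\lambda\sim_{m+s-b}\sigma_\lambda,\qquad0\le b\le m+s .
\end{equation}
If $\lambda<\Lambda_0$ in (a), the choice $b=m$ gives $f(m)\le e^{\Lambda_0}$. If $\lambda\ge\Lambda_0$, take $N$ as in Lemma~\ref{lem:sine}(a) and $b=m-2N$. For (a), integrate $K_N(\cdot,2N)^2$ in \eqref{eq:shift}. This gives $f(m)\K_N(2N,2N)\le1$, so $f(m)\le5$. For (b), apply Lemma~\ref{lem:gap} to $f(\cdot+b)$ with $\alpha=2N-1$ and $\beta=2N+4$.

For (c), let $s'=\max\{1,\min\{s,\lfloor\varepsilon\lambda\rfloor\}\}$. Since $\lambda\ge s/10$, we have $cs\le s'\le s$. Take $N$ and $z=2N+1-s'$ as in Lemma~\ref{lem:four}, and let $b=m+s'-2N\ge0$. The shift by $b$ moves $[m,m+2]$ to $[z-1,z+1]$, and at least $2N$ moments remain in \eqref{eq:shift}. The claim follows from Lemmas~\ref{lem:gap} and~\ref{lem:four}.
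\end{proof}

\subsection{Reduction to Poisson weights}

Throughout this subsection, $1\le m\le r<n$, and $Y$ is a Bernoulli sum with $n$ parameters in $(0,1)$ and $\E Y\le m$. Further, $X$ takes values in $\{0,\dots,n\}$, has law $\nu$, and satisfies $X\sim_rY$. By Theorem~\ref{thm:classical},
\begin{equation}\label{eq:mode}
\theta_m\le1\qquad\text{and}\qquad\lambda_x\le m+1\quad\text{for }x\ge m .
\end{equation}

\begin{proposition}\label{prop:transfer}
The following estimates hold.
\begin{enumerate}[(a)]
\item $\nu(m)\le Cw(m)$.
\item If $\lambda_{m+2}\ge\Lambda_0$, then $\nu[m,m+3]\ge c(\lambda_{m+2}/m)^3w(m)$.
\item If $1\le s\le r-m$ is an integer and $s/10\le\sqrt{\lambda_m\lambda_{m+1}}\le m/4$, then $\nu[m,m+2]\ge c(s/m)^2w(m)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h=1$ in (a), $h=3$ in (b), and $h=2$ in (c). Put
\[
\Lambda=(\lambda_m\cdots\lambda_{m+h-1})^{1/h}\in(0,m+1],\qquad v=\frac{w(m)}{\sigma_\Lambda(m)}\,\sigma_\Lambda,\qquad f=1+\frac{\nu-w}{v} .
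\]
Then $f$ is bounded and $f\sigma_\Lambda\sim_r\sigma_\Lambda$. The sequence $w/v$ equals $1$ at $m$ and at $m+h$, and its successive ratios $\lambda_x/\Lambda$ are non-increasing. So $w\ge v$ on $[m,m+h]$ and $w\le v$ elsewhere. It follows that $f\ge0$ outside $[m,m+h]$ and $f^+\le\nu/v$ on $[m,m+h]$. At the two endpoints, $f=\nu/v$.

For $h=1$ we get $f\ge0$ everywhere, and (a) follows from Proposition~\ref{prop:poisson}(a). In general, $v(m+i)\ge w(m)(\Lambda/(m+h))^h$ for $0\le i\le h$. Hence
\[
\nu[m,m+h]\ge c\,w(m)\Big(\frac\Lambda m\Big)^h\sum_{i=0}^hf^+(m+i).
\]
Now apply Proposition~\ref{prop:poisson}, using $\Lambda\ge\lambda_{m+2}$ for (b) and $\Lambda\ge s/10$ for (c).
\end{proof}

Comparison with a Poisson law loses too much when $\lambda_x$ drops abruptly. In that situation $Y$ is concentrated near $m$, and a bounded number of moments suffices.

\begin{lemma}\label{lem:conc}
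There is an absolute constant $r_0$ such that $\nu(m)\ge w(m)/2$ whenever $r\ge r_0$, $\theta_m\ge1/8$ and $\theta_{m+2}\le\theta_m/2$.
\end{lemma}

\begin{proof}
For $t>0$, the weights $w(x)t^x$ are proportional to those of a Bernoulli sum with mean
\[
M(t)=\sum_{i=1}^n\frac{t\rho_i}{1+t\rho_i},\qquad\rho_i=\frac{p_i}{1-p_i} .
\]
If $t\theta_x\ge1$, this sum has a mode in $[x+1,\infty)$, and if $t\theta_x\le1$, it has one in $[0,x]$. So Darroch's theorem gives
\begin{equation}\label{eq:darroch}
t\theta_x\ge1\implies M(t)>x,\qquad t\theta_x\le1\implies M(t)<x+1 .
\end{equation}
For $t=1/\theta_m\in[1,8]$ we obtain $m<M(t)<M(2t)<m+3$. The identity
\[
\frac{Ry}{1+Ry}-\frac y{1+y}=\frac{(R-1)y}{(1+y)(1+Ry)}
\]
shows that $|M(Rt)-M(t)|\le C(R)(M(2t)-M(t))$ for each $R>0$, with $C(R)$ depending only on $R$. As $M$ is increasing, $M(32)\le m+C$ and $M(1/32)\ge m-C$. By \eqref{eq:darroch}, $\theta_x<1/32$ for $x\ge m+C$, and $\theta_x>32$ for $x\le m-C-1$. In addition, $\theta_x\le1$ for $x\ge m$ and $\theta_x\ge1/8$ for $x\le m$. Therefore
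\[
w(m+j)\le C_1\,32^{-|j|}\,w(m),\qquad j\in\Z,
\]
with an absolute constant $C_1$.

For odd $d$, let $q(x)=\prod_{i=1}^d(1-(x-m)^2/i^2)$. Then $q(m)=1$ and $q(m+j)=0$ for $1\le|j|\le d$. For $|j|>d$,
\[
0\ge q(m+j)=-\binom{|j|+d}{d}\binom{|j|-1}{d}\ge-8^{|j|}.
\]
If $2d\le r$, we conclude that
\[
\nu(m)\ge\E q(X)=\E q(Y)\ge w(m)\Big(1-C_1\sum_{|j|>d}4^{-|j|}\Big).
\]
Choose $d$ so that the last factor is at least $1/2$, and let $r_0=2d$.
\end{proof}

\begin{proposition}\label{prop:local}
Let $m\ge m_0:=\max\{r_0,10\Lambda_0\}$, $r>m$ and $s=\min\{r-m,m\}$. Then
\[
\nu[m,m+3]\ge c(s/m)^2w(m).
\]
\end{proposition}

\begin{proof}
If $\lambda_{m+2}\ge m/10$, apply Proposition~\ref{prop:transfer}(b). If $\lambda_{m+2}<m/10$ and $\lambda_m>m/4$, apply Lemma~\ref{lem:conc}. In the remaining case, $\Lambda=\sqrt{\lambda_m\lambda_{m+1}}\le m/4$. By Proposition~\ref{prop:transfer}(c), we may then assume $\Lambda<s/10$.

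Here we truncate the inclusion-exclusion formula. Let $d$ be the largest odd integer not exceeding $s$, and put
\[
q(x)=\binom xm\prod_{i=1}^d\Big(1-\frac{x-m}i\Big).
\]
This polynomial has degree at most $r$. It equals $1$ at $m$ and vanishes at the other integers in $[0,m+d]$. For $j>d$ we have $\lambda_m\cdots\lambda_{m+j-1}\le\Lambda^j$, and so $q(m+j)\le 0$ and
\[
-q(m+j)w(m+j)=\binom{j-1}d\frac{\lambda_m\cdots\lambda_{m+j-1}}{j!}\,w(m)\le\binom j{d+1}\frac{\Lambda^j}{j!}\,w(m).
\]
Since $\Lambda\le(d+1)/10$,
\[
\sum_{j>d}\binom j{d+1}\frac{\Lambda^j}{j!}=\frac{e^\Lambda\Lambda^{d+1}}{(d+1)!}\le\Big(\frac{e^{11/10}}{10}\Big)^{d+1}\le\frac12 .
\]
Hence $\nu(m)\ge\E q(X)=\E q(Y)\ge w(m)/2$.
\end{proof}

\subsection{Conclusion}\label{sec:conclusion}

We now pass from local estimates to tails and drop the assumption on $\E Y$. Let $C_0=\Lambda_0+2$.

\begin{thm}\label{thm:counts}
Let $1\le m\le r$. Let $Y$ be a Bernoulli sum with $n$ parameters in $(0,1]$, and let $X$ take values in $\{0,\dots,n\}$. Assume that $X\sim_rY$ and $\E(X)_{m+1}\le C_G\E(Y)_{m+1}$ with $C_G\ge1$. Then, with $\gamma$ as in \eqref{eq:gamma},
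\[
c\,\gamma\,\Pro(Y\ge m)\le\Pro(X\ge m)\le C\,\Pro(Y\ge m).
\]
\end{thm}

\begin{proof}
If $n\le r$, then $X$ and $Y$ have the same law. So let $n>r$. The hypotheses pass to $(X_\eta,Y_\eta)$. Letting $\eta\uparrow1$, we may assume that all parameters are less than $1$.

We may also assume $\E Y\le m$. Indeed, if $\E Y>m$, put $\eta=m/\E Y$. Theorem~\ref{thm:classical}(c) gives $\Pro(Y\ge m)\ge\Pro(Y_\eta\ge m)\ge1/2$. The upper estimate is then trivial, and the lower one follows from that for $(X_\eta,Y_\eta)$, because $X\ge X_\eta$. From now on, the preceding subsection applies to all thinnings of $(X,Y)$.

The upper estimate follows from Proposition~\ref{prop:transfer}(a) and \eqref{eq:thin}.

Next we prove, for every $r\ge m$, that
\begin{equation}\label{eq:CG}
\Pro(X\ge m)\ge c\binom{m+C_0C_G}m^{-1}\Pro(Y\ge m).
\end{equation}
By \eqref{eq:mode}, $\theta_m\le1$ and $\theta_x\le(m+1)/(m+2)$ for $x>m$. Thus $\Pro(Y\ge m)\le(m+3)w(m)$. If $\lambda_{m+2}\ge\Lambda_0$, Proposition~\ref{prop:transfer}(b) gives $\Pro(X\ge m)\ge cm^{-4}\Pro(Y\ge m)$. This implies \eqref{eq:CG}, since $C_0C_G\ge4$.

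Suppose that $\lambda_{m+2}<\Lambda_0$. We use $(x)_{m+1}\le2(x)_m$ for $x\le m+2$, and $(x)_{m+1}w(x)=\lambda_{x-1}(x-1)_mw(x-1)$ for $x\ge m+3$. Summation gives $\E(Y)_{m+1}\le C_0\E(Y)_m$, and therefore $\E(X)_{m+1}\le C_0C_G\E(X)_m$. Put
\[
S=\E\binom Xm=\E\binom Ym\ge\Pro(Y\ge m).
\]
Under the probability measure $S^{-1}\binom xm\nu(x)$, the mean of $x-m$ is at most $C_0C_G$. The function $\Phi(y)=\binom{m+y}m^{-1}$ is decreasing and log-convex on $[0,\infty)$. By Jensen's inequality,
\[
\Pro(X\ge m)=\sum_{x\ge m}\Phi(x-m)\binom xm\nu(x)\ge S\,\Phi(C_0C_G).
\]
This proves \eqref{eq:CG}, and with it the case $r=m$.

Finally, let $r>m$. If $m<m_0$, use \eqref{eq:CG} with $C_G=1$. If $m\ge m_0$, then \eqref{eq:thin} and Proposition~\ref{prop:local} give
\begin{align*}
4\,\Pro(X\ge m)&\ge\sum_{j=m}^{m+3}\frac mj\,\Pro(X\ge j)=m\int_0^1\Pro(m\le X_\eta\le m+3)\frac{\dif\eta}\eta\\
&\ge c\Big(\frac sm\Big)^2m\int_0^1\Pro(Y_\eta=m)\frac{\dif\eta}\eta=c\Big(\frac sm\Big)^2\Pro(Y\ge m).
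\end{align*}
Since $s/m\ge1-m/r$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:tail}]
For $t\ge0$, let $X^t(g)$ be the number of indices $i$ with $|a(i,g(i))|>t$. Let $Y^t$ be a Bernoulli sum with parameters $p_i=\mu(|a(i,\cdot)|>t)$. Indices with $p_i=0$ can be discarded. The factorial moment $\E(X^t)_j$ is the sum, over all $j$-tuples of distinct indices, of the probability that the $j$ corresponding values exceed $t$. Hence (i) gives $X^t\sim_rY^t$, and (ii) gives $\E(X^t)_{m+1}\le C_G\E(Y^t)_{m+1}$. The $k$-th largest value exceeds $t$ if and only if $X^t\ge k$. So Theorem~\ref{thm:tail} follows from Theorem~\ref{thm:counts}.

Now apply Theorem~\ref{thm:counts} to $(X^t_\eta,Y^t_\eta)$ and integrate against the measure $\varrho$ of Lemma~\ref{lem:mixture}. We obtain
\[
c\,\gamma\,\E\varphi(Y^t)\le\E\varphi(X^t)\le C\,\E\varphi(Y^t).
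\]
The integral in \eqref{eq:main} equals $\int_0^\infty\E\varphi(X^t)\dif t$, and $T_{m,\ell}(a)=\int_0^\infty\E\varphi(Y^t)\dif t$. This proves Theorem~\ref{thm:main}.
\end{proof}

To verify \eqref{eq:T1}, let $m=1$. The proof of Lemma~\ref{lem:mixture} gives
\[
\min\{\E Y^t,\ell\}\ge\E\varphi(Y^t)\ge\ell\Big(1-\prod_i(1-p_i/\ell)\Big)\ge(1-e^{-1})\min\{\E Y^t,\ell\}.
\]
Since $t\mapsto\E Y^t$ is the distribution function of $a$, the left-hand side has integral $\int_0^\ell a^*(t)\dif t$.

\section{Optimality of the constants}\label{sec:sharp}

The example for $r>m$ is a bounded perturbation of a Poisson law. It keeps $r$ moments and removes all mass from the points $m$ and $m+1$.

\begin{lemma}\label{lem:example}
There is an absolute constant $D$ such that, for every integer $s\ge1$ and $\lambda=Ds$, some function $u:\Z\to[-3,1]$ satisfies $u(0)=u(1)=1$ and
\begin{equation}\label{eq:null}
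\sum_{i\ge0}u(j+i)\frac{\lambda^i}{i!}=0\qquad\text{for all }j\le s .
\end{equation}
\end{lemma}

\begin{proof}
For $u\in\ell_2(\Z)$, put $\hat u(z)=\sum_xu(x)z^x$, $|z|=1$. Let $H^2$ be the Hardy space. Condition \eqref{eq:null} says that $e^{\lambda\bar z}\hat u\in z^{s+1}H^2$. Since $e^{\lambda z}$ is bounded and analytic in the disc, this holds for every $u$ in the closed subspace
\[
V=\{u\in\ell_2(\Z):e^{\lambda(\bar z-z)}\hat u\in z^{s+1}H^2\}.
\]
With $y=x-\frac12$ and $\chi(y)=(\sin(y/16)/y)^4$, define
\[
u_0(x)=2\cos(2\pi y/3)\frac{\chi(y)}{\chi(1/2)},\qquad u_1(x)=\sin(2\pi y/3)\chi(y).
\]
The factor $2\cos(2\pi y/3)$ takes only the values $1$ and $-2$. Therefore
\begin{equation}\label{eq:u0}
u_0(0)=u_0(1)=1,\qquad u_0\ge-2,\qquad\sup_{x\ne0,1}u_0(x)<1 .
\end{equation}
Also, $u_1(0)=-u_1(1)\ne0$.

The function $\chi$ is the Fourier transform of a $C^2$ function supported in $[-\frac14,\frac14]$. So $\hat u_0(e^{it})$ and $\hat u_1(e^{it})$ are $C^2$ functions supported within distance $\frac14$ of $\pm2\pi/3$. On this set, $\cos t\le-\frac14$. As $e^{\lambda(\bar z-z)}$ has modulus one,
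\[
\operatorname{dist}(u_k,V)^2=\sum_{j\le s}\Big|\frac1{2\pi}\int_{-\pi}^\pi\hat u_k(e^{it})e^{-i(2\lambda\sin t+jt)}\dif t\Big|^2,\qquad k=0,1.
\]
Let $D\ge4$. On the support, the derivative of the phase has modulus at least $\lambda/2-j\ge\lambda/4$, and its second derivative has modulus at most $2\lambda$. One integration by parts bounds the $j$-th integral by $C/(\lambda/2-j)$. Hence $\operatorname{dist}(u_k,V)^2\le C/\lambda\le C/D$.

Let $v_k$ be the real part of the orthogonal projection of $u_k$ onto $V$. It satisfies \eqref{eq:null}, and $\|v_k-u_k\|_\infty\le CD^{-1/2}$. For large $D$, there are therefore real numbers $\delta_0,\delta_1=O(D^{-1/2})$ such that $u=(1+\delta_0)v_0+\delta_1v_1$ equals $1$ at $0$ and at $1$. Then $\|u-u_0\|_\infty\le CD^{-1/2}$. By \eqref{eq:u0}, we have $-3\le u\le1$ once $D$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
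Let $G=\{0,1\}^I$ and $\mu(\{1\})=p$, and let $b_n$ be the law $\Bin(n,p)$. Given a probability measure $\nu$ on $\{0,\dots,n\}$, let $\Pro$ be the permutation invariant measure on $G$ under which the number of ones has law $\nu$. The probability that $j$ prescribed coordinates equal $1$ is $\int(x)_j\dif\nu/(n)_j$. By inclusion-exclusion, (i) holds whenever $\nu\sim_rb_n$. Moreover,
\[
J=\int\varphi\dif\nu,\qquad T_{m,\ell}(a)=\int\varphi\dif b_n .
\]

(a) If $r\ge2m$, the product measure is an example. Otherwise, let $s=r-m$, take $\lambda$ and $u$ from Lemma~\ref{lem:example}, and put $f(x)=1-u(x-m)$. Then $0\le f\le4$ and $f(m)=f(m+1)=0$. By \eqref{eq:null},
\[
\sum_x(x)_jf(x)\sigma_\lambda(x)=\lambda^j\sum_if(j+i)\sigma_\lambda(i)=\lambda^j,\qquad0\le j\le r,
\]
that is, $f\sigma_\lambda\sim_r\sigma_\lambda$. Since $\varphi(x+2)\le3\varphi(x)$ for $x\ge m$,
\[
\int\varphi f\dif\sigma_\lambda\le4\sum_{x\ge m}\varphi(x+2)\sigma_\lambda(x+2)\le12\Big(\frac\lambda m\Big)^2\int\varphi\dif\sigma_\lambda .
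\]
Let $\delta=(s/m)^2$, $f_\delta=(1-\delta)f+\delta$ and $p=\lambda/n$. There is a unique signed measure $\kappa_n$ on $\{0,\dots,r\}$ such that $\nu_n=f_\delta b_n+\kappa_n$ satisfies $\nu_n\sim_rb_n$. We have $b_n(x)\le\lambda^x/x!$ and $b_n\to\sigma_\lambda$. By dominated convergence, the moments of $(f_\delta-1)b_n$ up to order $r$ tend to zero, and so $\kappa_n\to0$. As $f_\delta\ge\delta$, the measure $\nu_n$ is a probability measure for large $n$. Finally,
\[
\lim_{n\to\infty}\frac{\int\varphi\dif\nu_n}{\int\varphi\dif b_n}\le(12D^2+1)\Big(\frac sm\Big)^2\le4(12D^2+1)\Big(1-\frac mr\Big)^2 .
\]

(b) Put $h=\lfloor C_G/3\rfloor$. If $h=0$, take the product measure. Otherwise, let $n\ge\max\{3m,m+h\}$, $p=1/(2n)$ and $S_j=\binom njp^j$. Define $\nu(m+h)=S_m/\binom{m+h}m$ and $\nu(x)=0$ for all other $x\ge m$. Then define recursively
\[
\nu(j)=S_j-\sum_{x>j}\binom xj\nu(x),\qquad j=m-1,\dots,0 .
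\]
For $j<x\le m$ we have
\[
\binom{m+h}j\nu(m+h)\le\binom mjS_m\qquad\text{and}\qquad\binom xjS_x\le\frac{2^{-(x-j)}}{(x-j)!}S_j .
\]
Since $e^{1/2}-1<1$, downward induction gives $0\le\nu(j)\le S_j$ for $j<m$. By construction $\nu\sim_mb_n$, so $\nu$ is a probability measure and (i) holds.

Any $m+1$ prescribed coordinates all equal $1$ with probability $\frac{2hn}{n-m}p^{m+1}$, and $1\le\frac{2hn}{n-m}\le C_G$. By inclusion-exclusion, the probability of each pattern on these coordinates differs from its product probability by at most $(C_G-1)p^{m+1}$. Each product probability is at least $p^{m+1}$, so (ii) holds. Finally, $J=S_m/\binom{m+h}m$, while $T_{m,m}(a)\ge S_m(1-p)^n\ge S_m/2$.
\end{proof}

\section{An application to weighted averages}\label{sec:appl}

By partial summation, \eqref{eq:LPP} covers averages of order statistics with non-increasing weights. Theorem~\ref{thm:main} allows the first $m$ weights to be in any order.

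\begin{cor}\label{cor:weights}
Let $1\le m\le n$ and $0<\delta\le1$. Assume condition {\rm(i)} of Theorem~\ref{thm:main} with $r\ge(1+\delta)m$. Let $b_1,\dots,b_n\ge0$ satisfy $b_m\ge b_{m+1}\ge\dots\ge b_n$. Then every measurable $a:I\times\Omega\to\R$ satisfies
\[
c\,\delta^2\sum_{k=1}^nb_kT_{k,k}(a)\le\int_G\sum_{k=1}^nb_k\kmax_{1\le i\le n}|a(i,g(i))|\dif\Pro(g)\le C\sum_{k=1}^nb_kT_{k,k}(a).
\]
\end{cor}

\begin{proof}
The sequence $(b_k)$ is a non-negative combination of the indicators of the points $k<m$ and of the intervals $[m,\ell]$, $m\le\ell\le n$. Apply Theorem~\ref{thm:main} to each of them, noting that $1-k/r\ge\delta/2$ for $k\le m$.
\end{proof}

For example, let $n$ be a prime power with $n\geq r=\lceil(1+\delta)m\rceil$, and let $I=\Omega=\mathbb F_n$ with $\mu$ uniform. By Lagrange interpolation, the uniform measure on the $n^r$ polynomials of degree less than $r$ satisfies (i). For every $n\times n$ matrix, these maps therefore reproduce the averages in Corollary~\ref{cor:weights} over all $n^n$ maps, up to factors depending only on $\delta$. For $m=1$ they are the $n^2$ affine maps used in \cite{LPP2}.

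\end{document}
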